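# Guiding Selfish Learners to a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ selfish learners who choose which data pools to join, modeled as a fair cost-sharing game. An authority proposes a social optimum. At each step a random learner follows the proposal with probability at least $\beta$, and otherwise best-responds. For a single pool, Noarov and Rao showed that the social cost reaches $O(OPT)$ within $O(n^3)$ steps. We ask what can be promised, in an arbitrary network of pools, at a deadline $t$ announced in advance.

We show that for fixed $\beta$ and every $t\ge 6n\ln^2 n$, the worst-case expected social cost at step $t$ is
$$\Theta\!\left(\log\Big(2+\frac{n\log n}{n+\sqrt t}\Big)\right)\cdot OPT.$$
The loss is thus $\Theta(\log\log n)$ up to step $n^2$, and it becomes constant only after $\Theta(n^2\log^2 n)$ steps. We also show that each individual learner pays, in expectation, at most $O(\log n)$ times his cost in the proposed state, and that this is tight. Both losses become constant if errors decay as a smaller power of the sample size than in Occam's Razor.

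## 1. Introduction

Occam's Razor bounds a consistent learner's error by a quantity inversely proportional to its sample size. Hence $k$ learners who pool equally large samples divide their error bound by $k$, just as $k$ users divide the cost of an edge in a fair cost-sharing game. Redko and Laclau (2019) and Noarov and Rao (n.d.) use such games to study collaborative learning. The latter apply the Learn-then-Decide protocol of Balcan et al. (2013) to a network with one pool, and prove that the social cost falls to $O(OPT)$ within $O(n^3)$ steps.

Their argument stops at the first step at which the cost is low, and it concerns the sum of the error bounds. A platform, however, ships its classifiers on a date chosen beforehand, and each user cares about his own classifier.

With one pool these distinctions are harmless. With several pools, a learner can join a crowded pool and be stranded there when the others withdraw their data. Whether many learners can be stranded *on a given date* depends on how accurately selfish players can keep time. We determine the size of this effect up to constant factors.

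### 1.1. Results

Let $R_\beta(n,t)$ be the supremum of the expected social cost after $t$ exploration steps, divided by $OPT$. It is taken over all $n$-player instances of the protocol whose initial state costs at most $n\cdot OPT$, as every Nash equilibrium does. Put
$$\Gamma(n,t)=\ln\Big(2+\frac{n\ln n}{n+\sqrt t}\Big).$$
Theorems 5 and 7 show that, for fixed $\beta\in(0,1)$,
$$R_\beta(n,t)=\Theta(\Gamma(n,t))\qquad\text{for all } t\ge 6n\ln^2n.$$
In particular, the constant-factor guarantee of Noarov and Rao holds in expectation in every network and at every step from $n^2\ln^2n$ on. No threshold of smaller order suffices.

Theorem 9 gives the tight individual guarantee $\Theta(\log n)$. It also shows that when errors decay as the power $\alpha<1$ of the sample size, the individual loss is at most $\beta^{-\alpha}/(1-\alpha)+o(1)$. This covers the agnostic rate $\alpha=1/2$.

The closest earlier result is that of Balcan et al. (2013). In a network with edge set $E$, they bound the expected cost by $O(\log n\log(n|E|))\cdot OPT$ at any time from the end of a polynomially long exploration phase onward. For deadlines during or at the end of exploration, we replace this factor by the optimal one. Their bound also covers the subsequent exploitation phase, in which a logarithmic loss is unavoidable (Anshelevich et al., 2004). We know of no earlier individual guarantee for the protocol, and of no earlier superconstant lower bound for its exploration phase at fixed $\beta$.

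Several ingredients have precedents. Luring players onto edges and then abandoning them appears in Balcan et al. (2009b) and Chawla et al. (2016). There an adversary controls a player or the arrivals and departures, while here everyone follows the protocol in random order. Our timer resembles the phase clocks of population protocols (Angluin et al., 2008). The binomial estimate in Lemma 3 is of the kind used by Balcan et al. (2009a), and Lemma 6 is a relative form of the classical $O(1/\sqrt t)$ estimate for lazy Markov chains.

## 2. Definitions and the Model

**Fair Cost-Sharing Games** Each of $n$ players selects a simple path $P_i$ from his source to his sink in a directed graph with edge costs $c_e\ge0$. If $n_e$ players use $e$ in the state $P$, then
$$\mathrm{cost}_i(P)=\sum_{e\in P_i}\frac{c_e}{n_e},\qquad SC(P)=\sum_i\mathrm{cost}_i(P)=\sum_{e:\,n_e\ge1}c_e .$$
We write $OPT=\min_P SC(P)$ and assume $OPT>0$. The potential is $\Phi(P)=\sum_e c_eH_{n_e}$, where $H_k=1+\dots+1/k$ and $H_0=0$.

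**Lemma 1 (Anshelevich et al. (2004))** *In every state, $SC\le\Phi\le H_n\,SC$. Removing a player lowers $\Phi$ by his cost.*

**Modeling Several Pools** An edge represents a model trained on the samples of its users, and $c_e/n_e$ is a user's Occam bound plus his share of the privacy risk. A path is a pipeline of models, whose errors are added by the union bound. The Opt In Opt Out (OIOO) network of Noarov and Rao has one shared pool and one private edge per player.

Throughout, $\beta\in(0,1)$ is fixed, constants may depend on $\beta$, and $n$ is sufficiently large.

## 3. Game Dynamics

**Definition 2 (Exploration Phase of Learn-then-Decide, Balcan et al. (2013))** *A socially optimal state $\mathcal B$ is proposed. At each step a uniformly random player $i$ is polled. With a fixed probability $\beta_i\ge\beta$ he obeys and takes $\mathcal B_i$. Otherwise the poll is called free and he best-responds, breaking ties by a rule that depends only on the current state.*

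Let $P^s$ be the state after $s$ steps. We abbreviate $SC(P^s)$ to $SC(s)$, and likewise for other functions of the state. Immediately after being polled in state $P$, player $i$ pays at most
$$v_i(P):=\mathrm{cost}_i(P_{-i},\mathcal B_i).$$

**Lemma 3** *Always $v_i\le n\,\mathrm{cost}_i(\mathcal B)$, and $\mathbb E\,v_i(s)\le(1/\beta+n^2e^{-s/n})\,\mathrm{cost}_i(\mathcal B)$.*

**Proof** The first claim holds because the relevant loads lie between $1$ and $n$. Except with probability $ne^{-s/n}$, everyone has been polled by step $s$. Given such a polling order, the players' last coins are independent. An edge of $\mathcal B_i$ with $k$ users in $\mathcal B$ then has a load in $(P^s_{-i},\mathcal B_i)$ that stochastically dominates $1+Y$, where $Y\sim\mathrm{Bin}(k-1,\beta)$. Finally,
$$\mathbb E\frac1{1+Y}=\frac{1-(1-\beta)^k}{\beta k}\le\frac1{\beta k}.\qquad ■$$

**Remark 4** *In OIOO with All-Collaborate proposed, a player who has been polled pays either the current value of $v_i$ or at most its value at his last poll. Lemma 3 therefore gives a constant factor at every step after $O(n\log n)$. The losses below require more than one pool.*

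**Theorem 5 (Upper Bound at a Deadline)** *If $SC(0)\le n\cdot OPT$ and $t\ge6n\ln^2n$, then $\mathbb E\,SC(t)=O(\Gamma(n,t))\cdot OPT$. If moreover $t/(n\ln n)^2\to\infty$, then $\mathbb E\,SC(t)\le(1/\beta+o(1))\,OPT$.*

**Proof** Put $A=(1/\beta+1/n)OPT$. By Lemma 3, $\mathbb E\sum_iv_i(s)\le A$ for $s\ge3n\ln n$. We view each step as the removal of the polled player followed by his reinsertion. Lemma 1 gives
$$\mathbb E\,\Phi(s+1)\le\Big(1-\frac1{nH_n}\Big)\mathbb E\,\Phi(s)+\frac1n\mathbb E\sum_iv_i(s).$$
Since $\sum_iv_i\le n\cdot OPT$, induction shows $\mathbb E\,\Phi(s)\le nH_nOPT$ for all $s$. Iterating from step $\lceil3n\ln n\rceil$ then yields
$$\mathbb E\,\Phi(s)\le2H_nA\qquad(s\ge2n\ln^2n).\tag{3.1}$$

**Interpolating between cost and potential.** For real $w\ge1$ define
$$\psi_w(P)=\sum_ec_e\min\{1,H_{n_e}/w\}.$$
Thus $\psi_1=SC$ and $\psi_w\le\Phi/w$.

An edge with load $k\ge1$ loses a user at the removal with probability $k/n$, so its harmonic number has expectation $H_k-1/n$ afterwards. By concavity, its expected coefficient in $\psi_w$ is then at most
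$$\min\Big\{1,\frac{H_k-1/n}{w}\Big\}\le\min\Big\{1,\frac{H_k}{w+1/n}\Big\}.$$
Reinserting player $i$ adds at most $v_i/w$. Hence, for $s\ge3n\ln n$,
$$\mathbb E\,\psi_w(s+1)\le\mathbb E\,\psi_{w+1/n}(s)+\frac A{nw}.$$
Applying this $\lceil n(H_n-w)\rceil$ times and then using (3.1), we obtain
$$\mathbb E\,\psi_w(s)\le A\Big(3+\ln\frac{H_n}w\Big)\qquad(1\le w\le H_n,\ s\ge3n\ln^2n).\tag{3.2}$$
The case $w=1$ already gives the factor $O(\log\log n)$.

For later deadlines, let $h$ be the largest integer with $H_h\le w$, and put $F=\sum_ec_eH_{\min(n_e,h)}$. Note that $F\le w\psi_w$. Let $SC_{\le h}$ be the total cost of the edges with $1\le n_e\le h$. The removal lowers $F$ by $SC_{\le h}/n$ in expectation, and the reinsertion raises it by at most $v_i$. Therefore
$$\mathbb E\,SC_{\le h}(t)\le A+n\big(\mathbb EF(t)-\mathbb EF(t+1)\big),\qquad SC\le SC_{\le h}+\psi_w.\tag{3.3}$$
We control the difference in (3.3) with the following lemma.

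**Lemma 6** *Let $(Y_s)$ be a finite time-homogeneous Markov chain whose holding probability in every state is at least $\lambda\in(0,1)$. Let $f\ge0$ and $f_s=\mathbb Ef(Y_s)$. If $d=\lfloor\sqrt{\lambda D}\rfloor\ge2$, then $f_D-f_{D+1}\le4f_{D-d}/d$.*

*Proof of Lemma 6.* Write the kernel as $\lambda I+(1-\lambda)Q$ with $Q$ stochastic. Then $f_s=\sum_jg_s(j)z_j$, where the $z_j\ge0$ do not depend on $s$ and $g_s(j)=\binom sj(1-\lambda)^j\lambda^{s-j}$.

Consider any $j$ with $g_D(j)>g_{D+1}(j)$. Then
$$r:=\frac{g_{D+1}(j)}{g_D(j)}=\frac{\lambda(D+1)}{D+1-j}<1,$$
so $D+1-j>d^2$. For $D-d\le s<D$ this gives $g_{s+1}(j)/g_s(j)\le r/(1-1/d)$. Consequently
$$g_D(j)-g_{D+1}(j)\le4(1-r)r^dg_{D-d}(j)\le 4g_{D-d}(j)/d.$$
Multiply by $z_j$ and sum over $j$. □

**Applying the lemma.** Set $\lambda=\beta^2/2$, $D=\min\{\lfloor t/2\rfloor,n^3\}$ and $d=\lfloor\sqrt{\lambda D}\rfloor$. If $d\le n$, then $t=O(n^2)$, and (3.2) with $w=1$ proves the theorem. Otherwise take $w=\min\{d/n,H_n\}$.

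Call a state bad if fewer than $\beta n/2$ players are on their proposed paths. Every other state has holding probability at least $\lambda$. Apply Lemma 6 to the chain that starts from $P^{t-D}$ and is frozen upon reaching a bad state.

By the Chernoff bound, $P^s$ is bad with probability at most $ne^{-s/n}+e^{-\beta n/8}$. So the frozen chain agrees with the real one through step $t+1$, except with probability $n^{-\omega(1)}$. This exception contributes $n^{-\omega(1)}OPT$ to the expectations. Indeed, every path that player $i$ chooses has total edge cost at most $nv_i\le n^2\mathrm{cost}_i(\mathcal B)$, so $F\le2n^2H_nOPT$ in all reachable states. We conclude that
$$\mathbb E\,SC_{\le h}(t)\le A+\frac{4nw}d\,\mathbb E\,\psi_w(t-d)+o(OPT).$$
Since $nw\le d$ and $3+\ln(H_n/w)=O(\Gamma(n,t))$, the first claim follows from (3.2) and (3.3). If $t/(n\ln n)^2\to\infty$, then $w=H_n$, $SC_{\le h}=SC$ and $nw/d\to0$. This gives the second claim. ■

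The proof suggests what a matching example must do. It must measure $t$ steps with error $O(n+\sqrt t)$. Shortly before the deadline, it must also build and abandon pools of many different sizes.

**Theorem 7 (Lower Bound at a Deadline)** *For every $t\ge6n\ln^2n$ there is an $n$-player network, with all $\beta_i=\beta$ and $SC(0)\le2\,OPT$, in which $\mathbb E\,SC(t)=\Omega(\Gamma(n,t))\cdot OPT$.*

**Proof** Since $SC\ge OPT$, we may assume $t\le n^2\ln^2n$. We first build a clock. For later use, its construction and Lemma 8 assume only $4n\ln n\le t\le n^{O(1)}$.

**The common edge.** Put $\eta=(1-\beta)/5$. Each player has his own source, with no incoming edges, and his own sink, with no outgoing edges. Zero-cost edges connect these through a *common edge* of cost $n-2$. All other edges leaving a source cost at least $1$. One of them, the *idle* edge, goes directly to the player's sink and costs at most $1+2\eta$.

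Thus All-Collaborate, in which everyone takes the common edge, is the optimum $\mathcal B$. All players start idle.

While the common edge has at most $(1+\beta)n/2$ users, it is more expensive than idling. We analyze the process in which free polls are forbidden to choose it. On the event $\mathcal G$ defined below, this coincides with the real process.

**The clock.** There are two teams, even and odd, of $N=\lfloor n/5\rfloor$ players each. Put
$$\theta=\big\lceil(1-\beta)N\big(1-(1-1/n)^n\big)\big\rceil .$$
Take a directed path with consecutive edges $b_0,r_1,b_1,\dots,r_t,b_t$. Edge $b_p$ costs $\omega_p=\eta n^{3(p-t-1)}$, and every $r_p$ costs $\varepsilon=\omega_0/n^3$.

*Position* $p\in\{1,\dots,t\}$ belongs to the team with the parity of $p$. Each member of that team has a private edge of cost $\pi_p$ from his source to the tail of $b_{p-1}$, and a zero-cost edge from the head of $b_p$ to his sink. Here
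$$\pi_1=1+\eta-\omega_1-2\omega_0,\qquad \pi_p=1+\eta-\omega_p-\frac{\omega_{p-1}}{\theta+1/2}\quad(p\ge2).$$
Taking position $p$ means traversing $b_{p-1},r_p,b_p$. Continuing to a later exit is strictly worse. A team member's idle edge costs $1+\eta$. No player outside the teams will ever use an edge $b_p$.

Fix a team member, and let $y_p$ count the other users of $b_p$. Call $p$ *open* for him if $p=1$, or $y_{p-1}\ge\theta$, or $y_p\ge1$. Let $\delta_p$ be his cost at position $p$ minus his idle cost. For $p\ge2$,
$$\delta_p=\omega_{p-1}\Big(\frac1{1+y_{p-1}}-\frac1{\theta+1/2}\Big)-\omega_p\frac{y_p}{1+y_p}+(\text{his share of }r_p).$$
For every $p\ge1$, we have $\delta_p>0$ if $p$ is not open, and $\delta_p\le-\omega_{p-1}/n^2$ if it is open. Also $\delta_{p'}\ge-2\omega_{p'}\ge-2\omega_{p-1}/n^3$ whenever $p'\le p-2$. Hence *at a free poll he takes his team's highest open position, and idles if there is none.*

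Let $x_p(s)$ be the number of players at position $p$ in $P^s$, and let $\tau_p$ be the first step with $x_p>0$. Let $X_p(s,u)$ count the members of $p$'s team who are polled during steps $s+1,\dots,s+u$ and whose last such poll is free. Its mean is $(1-\beta)N(1-(1-1/n)^u)$, which grows in $u$ at rate $\Theta(1)$ for $u\le4n$. Altering one step changes $X_p(s,u)$ by at most $2$, so McDiarmid's inequality gives
$$\Pr\big[\,|X_p(s,u)-\mathbb EX_p(s,u)|>z\sqrt u\,\big]\le2e^{-z^2/2}.\tag{3.4}$$

Let $\mathcal G$ be the event that, for all $s\le5nt$:

- these deviations are at most $\sqrt u\ln n$ for both teams and all $u\le4n$;
- at most $(1+\beta)n/2$ players obeyed at their last poll up to step $s$.

By (3.4) and the Chernoff bound, $\Pr[\mathcal G]=1-n^{-\omega(1)}$. Put $m=\lceil\ln^3n\rceil$ and $\Delta=\lceil\sqrt n\ln^2n\rceil$. On $\mathcal G$, for $u\le4n$, the count $X=X_p(s,u)$ satisfies
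$$\begin{aligned}X&\ge2&&\text{if }u\ge m,&\qquad X&<\theta-2&&\text{if }u\le n-\Delta,\\ X&\ge\theta/5&&\text{if }u\ge n/4,& X&\ge\theta&&\text{if }u\ge n+\Delta.\end{aligned}\tag{3.5}$$

**Lemma 8** *On $\mathcal G$ we have $\tau_1\le m$, and for all $p\le t/2$:*

*(a) $|\tau_{p+1}-\tau_p-n|\le4\Delta$;*

*(b) $x_p(s)\ge\theta/5$ whenever $\tau_p+0.3n\le s<\tau_{p+2}$;*

*(c) no player polled at a step in $(\tau_p+3n,\,t]$ chooses position $p$.*

*Moreover, there are a constant $C$ and a number $\mu=n+O(\Delta)$, depending only on $n$ and $\beta$, such that for each $J\le\min\{2n\ln^2n,\,t/2\}$:*

*(d) $\Pr\big[\,|\tau_{J+1}-J\mu|\le C(n+\sqrt{Jn})\,\big]\ge0.9$.*

*Proof of Lemma 8.* Until $x_p$ first reaches $\theta$, all positions above $p$ are empty and not open. In particular, positions are first occupied in increasing order. Before step $\tau_{p+2}$, a free poll of $p$'s team therefore chooses $p$ whenever $p$ is open. Note also that $x_p\ge2$ makes $p$ open for its whole team.

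Let $\sigma_p$ be the least $s$ such that $p$ is open for its whole team in all of $P^s,\dots,P^{s+m-1}$. Thus $\sigma_1=0$. Since $x_p$ changes by at most one per step, minimality gives $x_p(\sigma_p)\le2$, and $x_p(s)\le m$ for $s\le\sigma_p$. On $\mathcal G$, for $u\le4n$,
$$x_p(\sigma_p+u)\le X_p(\sigma_p,u)+2,\qquad x_p(\sigma_p+u)\ge X_p(\sigma_p,u)\ \text{ if }\sigma_p+u<\tau_{p+2}.\tag{3.6}$$
The first inequality is immediate. The second follows by induction on $u$: the position is open in the first $m$ states by definition, and afterwards because $x_p\ge X_p\ge2$.

By (3.5) and (3.6), both $\sigma_{p+1}$ and $\tau_{p+1}$ exceed $\sigma_p+n-\Delta$. Suppose that $\sigma_{p+1}>\sigma_p+n+\Delta$. Then $\tau_{p+2}>\sigma_p+n+\Delta+m$, since $x_{p+1}$ must first climb from at most $m$ to $\theta$. So $x_p\ge\theta$ in the $m$ states starting at step $\sigma_p+n+\Delta$, and $p+1$ is open in all of them. This contradicts the supposition. By induction on $p$,
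$$|\sigma_{p+1}-\sigma_p-n|\le\Delta,\qquad\sigma_p-2\Delta\le\tau_p\le\sigma_p+m.$$
Together with (3.5) and (3.6), this proves (a) and (b).

Each position $p'$ is open for its whole team from $\sigma_{p'}$ until $\tau_{p'+2}$. By (b), it retains at least two players for the at most $2\Delta$ further steps until $\sigma_{p'+2}$. Thus, from step $\sigma_{p+2}\le\tau_p+3n$ to step $t$, some position of $p$'s team above $p$ is always open. This proves (c).

For (d), let $D_p$ be the least $u\ge1$ such that $X_p(\tau_p-1,u)\ge\theta$ and step $\tau_p+u$ is a free poll of the other team. We always have $x_p(\tau_p+u-1)\le X_p(\tau_p-1,u)$, and hence $\tau_p+D_p\le\tau_{p+1}$. So $D_p$ is determined by the first $\tau_{p+1}$ steps. By symmetry and the strong Markov property, its law given the first $\tau_p$ steps depends only on $n$ and $\beta$. The $D_p$ are therefore independent and identically distributed. (If $\tau_p=\infty$, take a fresh independent copy.)

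On $\mathcal G$ we have $n-\Delta\le D_p\le\tau_{p+1}-\tau_p\le n+4\Delta$. Suppose in addition that nobody is polled twice in steps $\tau_p,\dots,\tau_p+m$. During those steps the first occupant keeps $p$ open for every teammate who is polled, and afterwards (3.5) keeps it open. Then $x_p(\tau_p+u-1)=X_p(\tau_p-1,u)$ until $\tau_{p+1}$, and so $\tau_{p+1}=\tau_p+D_p$. A repeated poll in those steps has probability at most $(m+1)^2/n$. It follows that
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\Big|\tau_{J+1}-\sum_{p\le J}D_p\Big|\Big]\le m+\frac{5\Delta J(m+1)^2}n=o(n).\tag{3.7}$$

Let $D_p'$ be $D_p$ clipped to $[n-\Delta,n+4\Delta]$, so that $D_p'=D_p$ on $\mathcal G$, and put $\mu=\mathbb ED_p'$. Write $k=\lceil\sqrt n\rceil$ and $X(u)=X_p(\tau_p-1,u)$. This count changes by at most one when $u$ increases by one. Hence, for an integer $z\ge1$:

- If $D_p<n-zk$, then $X(n-z'k)\ge\theta-k$ for some integer $z'\ge z$.
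- If $D_p>n+(z+1)k$, then either $X(n+zk)<\theta+k$, or $k$ specified consecutive steps contain no free poll of the other team.

For $z=O(\ln^2n)$, both events have probability $O(e^{-\Omega(z^2)})$, by (3.4) applied to the steps after $\tau_p$. Thus $\mathrm{Var}\,D_p'=O(n)$. Chebyshev's inequality for $\sum_p D'_p$ and Markov's inequality for (3.7) give (d). □

**Scouts and workers.** The clock's edges are far too cheap to affect the social cost, so we amplify its signal. Let $M$ be the power of two in $(n/8,n/4]$. We add $M$ pairs of players, each consisting of a *scout* and a *worker*. Any remaining players have only the idle and common edges.

The pairs will carry out $L=O(\log n)$ *phases*, starting when the clock reaches position $J+1$. We choose $L$ and $J$ below. For each phase $a\in\{1,\dots,L\}$, each pair has its own *link*. This is an edge of cost $\eta$ whose head has zero-cost edges to the pair's two sinks and no other outgoing edges.

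- The scout's option $a$ consists of a private edge of cost $1+\varepsilon\frac{L-a}{2L}$, the clock edge $r_{J+a}$, a zero-cost edge, and link $a$. His idle edge costs $1+\eta+0.9\varepsilon$. Entering at $r_{J+a}$ and leaving after $r_{J+a'}$, with $a'>a$, is strictly worse than option $a'$.
- The worker's option $a$ consists of a private edge of cost $1$, an *arc* of pools specified below, a zero-cost edge, and link $a$. His idle edge costs $1+3\eta/4$.

A worker never chooses a link that his scout is not using. No scout chooses option $a$ before $\tau_{J+a}$, since the first to do so would pay at least $1+\eta+\varepsilon$. Comparing costs, and using Lemma 8(b) with $\theta/5>2L$, we get two rules on $\mathcal G$.

**(S)** If a scout has a free poll strictly between steps $\tau_{J+a}+0.31n$ and $\tau_{J+a+1}$, and his worker is on no link, then he takes option $a$.

**(W)** If a worker has a free poll while his scout is on link $a$, and his share of that option's arc would be at most $\eta/5$, then he takes option $a$.

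Give the steps after $\tau_{J+1}$ time stamps from an independent Poisson process of rate $n$, started at time $0$. In this time scale the players are polled by independent Poisson processes of rate $1$. With probability $1-o(1)$, step $\tau_{J+1}+j$ has stamp within $0.01$ of $j/n$ for all $j\le n\ln^2n$. Call this event $\mathcal T$.

A pair is *lucky in phase $a$* if it is polled exactly three times during $[a-\frac23,a+1]$, all three times within $[a-\frac23,a-\frac13]$, and in this order: the worker obeys, the scout has a free poll, the worker has a free poll. This has a constant probability $q=q(\beta)>0$, independently across pairs.

On $\mathcal G\cap\mathcal T$, Lemma 8(a) and rules (S) and (W) show that a lucky worker takes option $a$, provided its arc costs him at most $\eta/5$. He then remains there until time $a+1$.

**The pools.** Let $\gamma\le q/16$ be a fixed power of $1/2$. Let $V=C_1(1+\sqrt t/n)$ for a large constant $C_1$. Let $R_1$ be the largest power of two with $\gamma R_1\le\log_2M$, and put $R_{k+1}=\gamma R_k/16$. Let $K$ count the indices with $R_k\ge8V/\gamma$. Then
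$$K+1=\Omega(\Gamma(n,t)),$$
so we may assume $K\ge1$.

The phases are divided into consecutive *stages* $k=1,\dots,K$. In stage $k$, write $R=R_k$ and $\Lambda=2^{\gamma R}$. Both are powers of two, and $4R\le\Lambda\le M$ when $C_1$ is large. Split the pairs into groups of $\Lambda$. Each group receives a new directed cycle on $\mathbb Z_\Lambda$, whose edges cost $\xi=\eta q/20$ each. Split each group into blocks of $R$ pairs. The private entry edges of the workers in block $j$ lead to vertex $jR$.

The stage has one phase for each length
$$\ell=1,2,3,\dots,R,\ 2R,4R,\dots,\Lambda/2,$$
in that order. In the phase of length $\ell$, the arc of block $j$ runs from $jR$ to $jR+\ell$. This creates no unintended paths, since other pairs' links are dead ends for a worker. A stage has at most $2R$ phases, so $L=O(\log n)$.

Set $J=\lfloor(t-(L+V)n)/\mu\rfloor$. For large $C_1$, Lemma 8(d) shows that with probability at least $0.9-o(1)$,
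$$\mathcal G\cap\mathcal T\text{ holds and step $t$ has its stamp in }[L,L+2V].\tag{3.8}$$

Call a group *successful* if both of the following hold:

1. In every phase of its stage, each of its blocks has at least $qR/2$ lucky pairs.
2. Some pair is lucky in the stage's last phase $a$, and its worker is not polled during $(a+1,\,a+1+\gamma R/2]$.

By the Chernoff bound, the first condition fails with probability at most $2\Lambda e^{-qR/8}\le2e^{-qR/16}$. The second fails with probability at most $\exp(-q2^{\gamma R}e^{-\gamma R/2})$. For large $C_1$ these sum to at most $0.1$.

Suppose that (3.8) holds and the group is successful. We show by induction over the stage that all its lucky workers take their arcs. The lucky workers of the preceding phase are still in place when those of the current phase move.

- If $\ell\le R$, all but the last edge of the arc carry at least $qR/2$ such workers. The arc costs at most $\xi(1+2/q)\le\eta/5$.
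- If $\ell>R$, each edge of the cycle lies in the preceding arcs of $\ell/(2R)$ blocks, and so carries at least $q\ell/4$ workers. The arc costs at most $4\xi/q=\eta/5$.

This completes the induction.

The worker in the second condition therefore occupies half of the cycle until time $a+1+\gamma R/2$. The later stages have at most $4R_{k+1}=\gamma R/4$ phases in total, and $2V\le\gamma R/4$. So he is still there at step $t$.

Each cycle thus contributes at least $\xi\Lambda/2$ to $SC(t)$ with probability at least $1/2$. Summing over the $M/\Lambda$ cycles of each of the $K$ stages,
$$\mathbb E\,SC(t)\ge KM\xi/4=\Omega(\Gamma(n,t))\cdot OPT.\qquad ■$$

We now turn to a single learner. Let $c(P_i^0)$ be the total edge cost of his initial path.

**Theorem 9 (Individual Guarantee)** *Let $t\ge4n\ln n$.*

*(a) For every initial state and every player $i$,*
$$\mathbb E\,\mathrm{cost}_i(t)\le\big(H_n/\beta+o(1)\big)\,\mathrm{cost}_i(\mathcal B)+e^{-t/n}c(P_i^0).$$

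*(b) If each user of $e$ instead pays $c_e/n_e^{\alpha}$, with $0<\alpha<1$, then (a) holds with $\beta^{-\alpha}/(1-\alpha)$ in place of $H_n/\beta$.*

*(c) Part (a) is tight up to a constant factor. For every $t\le n^{O(1)}$ there is a game with a player $i$ who starts on $\mathcal B_i$ and has $\mathbb E\,\mathrm{cost}_i(t)=\Omega(\log n)\,\mathrm{cost}_i(\mathcal B)>0$.*

**Proof** (a) The last term covers the event that $i$ is never polled. Otherwise we split according to his last poll.

Condition on the history through step $t-u$, and suppose that $i$ is polled at that step. Consider an edge of his new path, with $k$ users including $i$. Let $Z$ count those users who are not polled in the next $u$ steps, and let $I$ indicate that $i$ is among them. When $I=1$, his share of the edge at step $t$ is at most $c_e/Z$. By symmetry among the $k$ users, with $I/Z=0$ when $I=0$,
$$\mathbb E\frac IZ=\frac{\Pr[Z\ge1]}k\le\frac{\kappa_u}k,$$
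where $\kappa_u\le ne^{-u/n}$ is the probability that $u$ polls miss at least one of the $n$ players.

Summing over the edges of the path and over $u$ gives
$$\mathbb E\,\mathrm{cost}_i(t)\le\frac1n\sum_{u=0}^{t-1}\kappa_u\,\mathbb E\,v_i(t-u-1)+e^{-t/n}c(P_i^0).$$
The sum $\sum_{u\ge0}\kappa_u$ is the expected coupon-collector time $nH_n$. By Lemma 3, the first term is at most $(H_n/\beta+3tn^2e^{-t/n})\,\mathrm{cost}_i(\mathcal B)$, which proves (a).

(b) By Jensen's inequality, Lemma 3 holds with $\beta^{-\alpha}$ in place of $1/\beta$. The same symmetry as above gives
$$k^\alpha\,\mathbb E\frac I{Z^\alpha}=\mathbb E\big[(Z/k)^{1-\alpha}\big]\le\min\big\{\kappa_u,\ (1-1/n)^{(1-\alpha)u}\big\}.$$
The right side sums over $u$ to at most $n/(1-\alpha)$. The rest of the argument is unchanged.

(c) Use the common edge and the clock of Theorem 7 for $n-1$ players, with no scouts or workers. The last player $i$ has a private source-to-sink edge of cost $\zeta=10\varepsilon/\theta=\Theta(\varepsilon/n)$. He also has zero-cost edges from his source to the tail of every $r_p$, and from the head of every $r_p$ to his sink. He starts on the private edge. The optimum $\mathcal B$ keeps him there and puts everyone else on the common edge.

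For $3n\le u\le\frac n2\ln n$, let $W_u$ be the event that his last poll up to step $t$ is a free poll at step $t-u$. These events are disjoint, and
$$\Pr[W_u]=\frac{1-\beta}n\Big(1-\frac1n\Big)^u.$$

On $\mathcal G\cap W_u$, Lemma 8(b) shows that some edge $r_p$ costs him less than $\zeta$. So he chooses a single occupied edge $r_p$, and $\tau_p\le t-u$. By Lemma 8(c), its other users at step $t$ have not been polled in the last $u-3n$ steps. Let $Z_u$ count all players other than $i$ who are not polled in those steps. Then
$$\mathbb E[1+Z_u\mid W_u]\le1+n(1-1/n)^{u-3n}\le31n(1-1/n)^u.$$
Jensen's inequality now gives
$$\mathbb E\,\mathrm{cost}_i(t)\ge\sum_u\frac{(1-\beta)\varepsilon}{31n^2}-\varepsilon\Pr[\mathcal G^c]=\Omega(\zeta\log n).\qquad ■$$

## 4. Discussion and Interpretation, Conclusions

Suppose an authority announces its deadline in advance and allows up to $n^2$ steps. After the initial $O(n\log^2n)$ steps, it can promise a factor $\Theta(\log\log n)$ to society and $\Theta(\log n)$ to each learner. Waiting longer eventually removes the first loss, but no polynomial wait removes the second.

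The threshold $n^2\log^2n$ has a simple meaning. An abandoned pool takes up to about $n\log n$ steps to empty. The dynamics can locate step $t$ only to within about $\sqrt t$ steps. Once the second quantity exceeds the first, abandoned pools can no longer be lined up with the deadline.

The authority can also supply this uncertainty itself. Take $w=H_n$ and sum (3.3) over $\lceil nH_n\rceil$ consecutive steps after step $2n\ln^2n$. The differences telescope, and (3.1) shows that a uniformly random deadline in this window has expected cost $O(OPT)$.

The Occam rate is the critical one. Summing Theorem 9(b) over the players gives a constant factor at every deadline after $4n\ln n$ steps, for each fixed $\alpha<1$ and each initial state of cost at most $n\cdot OPT$. The reason is that a learner stays in an abandoned pool for $xn$ steps with probability about $e^{-x}$, while his error bound grows by about $e^{\alpha x}$. These effects cancel exactly at $\alpha=1$.

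Our results concern the exploration phase and equal sample sizes, and we have not determined the optimal dependence on $\beta$. The lower-bound networks have polynomial size, but they use many sinks and edge costs spanning an exponential range. It remains open whether the $\log\log n$ loss occurs with polynomially bounded cost ratios, or when each learner may join only one of several pools.

## References

Dana Angluin, James Aspnes, and David Eisenstat. Fast computation by population protocols with a leader. *Distributed Computing*, 21(3):183–199, 2008.

Elliot Anshelevich, Anirban Dasgupta, Jon Kleinberg, Éva Tardos, Tom Wexler, and Tim Roughgarden. The price of stability for network design with fair cost allocation. In *FOCS*, pages 295–304, 2004.

Maria-Florina Balcan, Avrim Blum, and Yishay Mansour. Improved equilibria via public service advertising. In *SODA*, 2009a.

Maria-Florina Balcan, Avrim Blum, and Yishay Mansour. The price of uncertainty. In *ACM Conference on Electronic Commerce*, 2009b.

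Maria-Florina Balcan, Avrim Blum, and Yishay Mansour. Circumventing the price of anarchy: Leading dynamics to good behavior. *SIAM Journal on Computing*, 42(1):230–264, 2013.

Shuchi Chawla, Joseph (Seffi) Naor, Debmalya Panigrahi, Mohit Singh, and Seeun William Umboh. Timing matters: Online dynamics in broadcast games. arXiv:1611.07745, 2016.

Georgy Noarov and Rohan Rao. Guiding selfish learners toward social optimum. Project report, Princeton University, n.d.

Ievgen Redko and Charlotte Laclau. On fair cost sharing games in machine learning. In *AAAI Conference on Artificial Intelligence*, 2019.
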